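# How the kernel determines the approximability of multiple instance margin maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the 2-norm soft margin problem for multiple instance data can be approximated once the kernel is fixed. The input consists of $n$ instances in a fixed dimension $d$, positive bags of size at most $r$, and a penalty $C$. For the Matérn kernel of smoothness $\nu<1$, we give a semidefinite programming algorithm with ratio $O(rn^{\theta+\varepsilon})$, where $\theta=\max\{0,\,1-2(1-\nu)/(d-1)\}$ and $\theta=0$ for $d=1$. For fixed $r\ge3$, and assuming $\mathcal P\ne\mathcal{NP}$, we prove that this exponent is optimal when $2\nu+d\le5$. Under the same assumptions, a constant ratio is possible exactly when $2\nu+d<3$, a ratio polynomial in $n$ is possible exactly when $\nu<1$, and the Gaussian kernel does not even admit the ratio $2^n$. On the line with $1<\nu<2$, bags of size two admit a polynomial ratio although bags of size three do not.

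*Keywords:* Multiple instance learning; Support vector machines; Matérn kernels; Semidefinite programming; Hardness of approximation

## 1. Introduction

In multiple instance learning (MIL), labels are attached to bags of instances. Every instance of a negative bag is negative, while a positive bag is only known to contain some positive instance. The model comes from drug activity prediction [3], where the instances are the conformations of a molecule. A maximum margin classifier for such data has to select a witness from each positive bag and separate the witnesses from the negative instances.

Several methods address this problem. Alternating heuristics are given in [1] and successive linear programming in [13]. Semidefinite relaxations are proposed in [7,9], and sample complexity is analyzed in [17]. Kundakcioglu, Seref and Pardalos [11] give a mixed 0–1 formulation and its kernel version. They prove $\mathcal{NP}$-hardness for bags of size two and strong $\mathcal{NP}$-hardness for bags of size three. They also report that their big-$M$ relaxation gives weak lower bounds. Finding any consistent halfspace is shown to be hard in [5].

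These hardness results concern the linear kernel in growing dimension. For the Gaussian or Laplacian kernel, every labeling of distinct points is separable, and only the size of the margin is in question. We know of no earlier approximation ratio or inapproximability result for MIL with these kernels.

This paper shows that the smoothness of the kernel determines what can be achieved. We study the Matérn family, which contains the Laplacian kernel and has the Gaussian kernel as a limit. For example, with the Laplacian kernel in $\mathbb R^3$ and bags of size three, the best polynomial time ratio is $n^{1/2}$ up to factors $n^\varepsilon$, unless $\mathcal P=\mathcal{NP}$. The algorithm takes the pointwise maximum of several classifiers. The upper and lower bounds both measure what the resulting creases cost in the norm of the kernel.

Several ingredients are borrowed. Multiplying constraints by 0–1 variables is the lifting idea of [12], and selecting a variable of value at least $1/r$ is the rounding rule of [8]. Lemma 3.1 rests on a vector-valued form of the theorem of Bourdaud and Meyer [2] on the map $f\mapsto|f|$, and we prove the form that we need. One of our gadgets adapts the observation of Minsky and Papert [15] that an intersection of two halfspaces has no sign representation of bounded degree.

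Section 2 gives the formulation and the hardness results. Section 3 presents the algorithms, and Section 4 compares the bounds. Section 5 lists what remains open.

## 2. Kernel margin maximization for multiple instance data

We first recall the function spaces involved. The Matérn kernel of smoothness $\nu>0$ is the translation invariant kernel with $K(\mathbf x,\mathbf x)=1$ whose Fourier transform is proportional to $(1+|\omega|^2)^{-\nu-d/2}$. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. The case $\nu=1/2$ is the Laplacian kernel $e^{-|\mathbf x-\mathbf x'|}$. The space of the Gaussian kernel $e^{-|\mathbf x-\mathbf x'|^2}$ embeds continuously in every Sobolev space [19].

We take $\nu$ rational, and absorb the bandwidth by scaling the data. The symbol $\|\cdot\|$ denotes the norm of $\mathcal H$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on fixed parameters such as $d$ and $\nu$, and never on the data, $C$ or $r$.

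Fix a basis of compactly supported wavelets with sufficiently many continuous derivatives. Write its elements as $\psi(2^j\mathbf x-k)$ with $j\ge0$ and $k\in\mathbb Z^d$, including the scaling functions at level $0$. Let $a_j(u)$ be the sequence of coefficients of $u$ at level $j$, and put

$$\|u\|_{\nu,p}^2=\sum_{j\ge0}4^{j\nu}\,\|a_j(u)\|_{\ell_p}^2,\qquad 2\le p<\infty .$$

This is a norm for the Besov space $B^{\sigma}_{p,2}$ with $\sigma=\nu+d/p$. We use two standard equivalences [14,18].

**(W1)** $\|u\|_{\nu,2}\asymp\|u\|_{H^{\nu+d/2}}$.

**(W2)** If $\sigma<2$, then $\|u\|_{\nu,p}\asymp\|u\|_{L^p}+[u]$, where

$$[u]^2=\int_{\mathbb R^d}\frac{\|\Delta_h^2u\|_{L^p}^2}{|h|^{2\sigma+d}}\,dh,\qquad \Delta_h^2u(\mathbf x)=u(\mathbf x+h)-2u(\mathbf x)+u(\mathbf x-h).$$

### 2.1. Problem formulation

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb Q^d$ be instances, not necessarily at distinct locations. The indices are partitioned into a nonempty set $I^-$ of negative instances and positive bags $I_j$, $j\in J^+\neq\emptyset$, with $1\le|I_j|\le r$. Let $I^+$ be the union of the positive bags. The kernel problem of [11] is

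$$z^*=\min_{f\in\mathcal H,\,b,\,\xi}\ \frac12\|f\|^2+\frac C2\sum_{i=1}^n\xi_i^2 \tag{1a}$$

$$\text{s.t.}\quad \max_{i\in I_j}\,\big(f(\mathbf x_i)+b+\xi_i\big)\ge1,\quad j\in J^+, \tag{1b}$$

$$f(\mathbf x_l)+b-\xi_l\le-1,\quad l\in I^-. \tag{1c}$$

The rational penalty $C>0$ is part of the input. For $S\subseteq I^+$, let $z(S)$ be the value of the ordinary soft margin problem with positive instances $S$ and negative instances $I^-$. A *selection* is a set $S$ that meets every positive bag, so $z^*$ is the least value of a selection. An algorithm has ratio $\rho$ if it finds a selection with $z(S)\le\rho z^*$.

### 2.2. Complexity of the problem

For $0<\nu<1$, define

$$\theta(D)=\max\Big\{0,\ 1-\frac{2(1-\nu)}{D}\Big\}\quad\text{for }D>0,\qquad\theta(D)=0\quad\text{for }D\le0 .$$

**Theorem 2.1.** *Fix $d$, $r$, the kernel, and constants $\varepsilon,\kappa>0$. It is $\mathcal{NP}$-hard to approximate $z^*$ within the following factors.*

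*(i) The factor $n^{\theta(D)-\varepsilon}$, if $0<\nu<1$ and $\theta(D)>\varepsilon$, where*

$$D=\max\{d-2,\ \min\{d-1,\,4-2\nu\}\}\ \text{ for }r\ge3,\qquad D=\min\{d-2,\,4-2\nu\}\ \text{ for }r=2 .$$

*(ii) The factor $c_0\log n$ for some $c_0>0$, if $\nu=1/2$, $d=2$ and $r\ge3$.*

*(iii) The factor $n^\kappa$ if $\nu=1$, and the factor $2^{n^\kappa}$ if $\nu>1$ or the kernel is Gaussian. Here we assume that $r\ge3$, or that $r=2$ and $d\ge2$.*

**Proof.** We reduce from a gap version of 3SAT. Consider formulas with three literals per clause in which every variable occurs in five clauses. For some $\gamma>0$, it is $\mathcal{NP}$-hard to distinguish satisfiable formulas (YES) from those in which every assignment violates at least a fraction $\gamma$ of the clauses (NO) [6].

*Gadgets.* A gadget of type $(c,k,m)$ is a finite set $W=W^-\cup A_1\cup\dots\cup A_k\subset\mathbb Z^c$. Points of $W^-$ have label $y_w=-1$. Points of the *options* $A_1,\dots,A_k$ have label $y_w=1$. We require two properties.

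- **(G1)** For any $k-1$ options, some affine function is at least $1$ on their union and at most $-1$ on $W^-$.
- **(G2)** There are weights $\mu_w\ge0$ with sum $1$ such that $\sum_w\mu_wy_wP(w)=0$ for all polynomials $P$ of degree less than $m$.

For type $(1,2,2)$, take $W^-=\{0\}$ and the options $\{1\}$ and $\{-1\}$. For type $(2,3,2)$, take $W^-=\{(0,0)\}$ and the options $\{(1,0)\}$, $\{(0,1)\}$ and $\{(-1,-1)\}$. In both cases the origin has weight $1/2$ and the other points share the rest equally.

A gadget of type $(2,2,m)$ exists for every $m$. Label $w\in\mathbb R^2$ negative if both coordinates are negative, and positive if some coordinate is positive. Suppose that a polynomial $P\neq0$ satisfies $y_wP(w)\ge0$ at all labeled points, and write $P=w_1^aR$ with $R(0,\cdot)\not\equiv0$. The signs near a point $(0,t)$ with $t<0$ and $R(0,t)\ne0$ force $a$ to be odd. The signs near such a point with $t>0$ force $a$ to be even. Hence no such $P$ exists.

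By compactness of the unit sphere of polynomials of degree less than $m$, the inequalities at a finite set $W$ of rational points already force such a polynomial to vanish. Stiemke's theorem of the alternative then gives the weights in (G2). Scale $W$ to integer coordinates and let $A_a=\{w\in W:w_a>0\}$. The two coordinate functions give (G1).

*Demands.* A *demand* is a set of options, at least one of which must be used.

- If $k=2$, take one gadget per variable, with one option for each of its literals. Each clause gives a demand consisting of its three literals.
- If $k=3$, take one gadget per clause, whose option $a$ means that literal $a$ of the clause is false. Each pair of complementary occurrences gives a demand of size two.

Let $N$ be the number of gadgets. There are $\Theta(N)$ demands. In the YES case, some set of options meets all demands and omits an option of every gadget.

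In the NO case, every set of options that meets all demands contains all options of $\Omega(N)$ gadgets. For $k=2$, this is because the set defines an assignment that satisfies every clause containing no such variable. For $k=3$, choose an omitted option in every other clause. No two of the chosen literals are complementary, so all can be made true.

*The data.* Let $1/\delta$ be a large integer, and let $q$ be an integer with $1\le q\le1/\delta$. The *sites* are the $M=q^{d-c}$ points

$$\zeta\in\{0\}^c\times\{0,1/q,\dots,(q-1)/q\}^{d-c}.$$

Gadget $g\in\{1,\dots,N\}$ has origin $o_g=(g/\delta)\mathbf e_1$. Its point $w$ at site $\zeta$ is

$$\mathbf x(g,\zeta,w)=o_g+\zeta+\delta\,(w,0).$$

All such points with $w\in W^-$ are negative instances. For each site, each demand, and each way of choosing one point from every option of that demand, we add a positive bag containing new copies of the chosen points. Thus $n\asymp NM$. The bags have size three if $k=2$ and size two if $k=3$. We set $C=NM\delta^{-4}$.

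*The YES case.* Let $\ell_g$ be the affine function from (G1) for gadget $g$, regarded as a function on $\mathbb R^d$. Let $\chi$ be smooth, compactly supported and equal to $1$ on $[-1,1]^d$. The function

$$f(\mathbf x)=\sum_g\ell_g\big((\mathbf x-o_g)/\delta\big)\,\chi(\mathbf x-o_g)$$

is feasible with $b=0$ and $\xi=0$. For small $\delta$, no wavelet meets the supports of two summands. Hence (W1) gives, for a Matérn kernel,

$$z^*\lesssim N\delta^{-2}. \tag{2}$$

For the Gaussian kernel we use only $q=1$, and replace $\chi(\mathbf x)$ by $2e^{-|\mathbf x|^2}$. This is still feasible for small $\delta$, because the other summands are exponentially small at each gadget. Each summand is a combination of a kernel section and its first derivatives, and has norm $O(1/\delta)$. Hence $z^*\lesssim N^2\delta^{-2}$.

A logarithmic cutoff improves (2) in two cases. If $\nu=1$ and $q=1$, let $e=d$. If $\nu=1/2$, $d=2$ and $c=1$, let $e=1$. In both cases $\nu+d/2=1+e/2$. For a linear function $\ell$ and a cutoff $\chi$ on $\mathbb R^e$, put $\Phi(\mathbf x)=\ell(\mathbf x)\sum_{0\le j<H}\chi(2^j\mathbf x)$. Then

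$$|\widehat\Phi(\omega)|\le\sum_{j<H}2^{-j(e+1)}\,\big|\widehat{\ell\chi}(2^{-j}\omega)\big|\lesssim(1+|\omega|)^{-e-1}\min\{1,\,2^H/|\omega|\},$$

so the squared norm of $\Phi$ in the Sobolev space of order $1+e/2$ is $O(H)$.

With $H=\log_2(1/\delta)-O(1)$, the function $\Phi/H$ agrees with $\ell$ at the points $\delta(w,0)$. We use it for the linear part of each $\ell_g$, multiplied by a cutoff in the remaining $d-e$ variables. The constant parts cost $O(1)$ each. In these two cases,

$$z^*\lesssim N\delta^{-2}/\log(1/\delta). \tag{3}$$

*The NO case.* Let $(f,b,\xi)$ be feasible. If some $|\xi_i|>1/2$, its value exceeds $C/8$. Otherwise, fix a site and consider the options on all of whose points $f+b\ge1/2$. They meet every demand, since otherwise one of the bags would violate (1b). Define

$$\lambda_{g,\zeta}(f)=\sum_{w\in W}\mu_wy_w\,f(\mathbf x(g,\zeta,w)).$$

This functional vanishes on constants. It is therefore at least $1/2$ for $\Omega(N)$ gadgets at each site, and

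$$\sum_{g,\zeta}\lambda_{g,\zeta}(f)^2\gtrsim NM. \tag{4}$$

We now bound the same sum from above. By (G2) and Taylor's theorem, the value of $\lambda_{g,\zeta}$ on a wavelet of level $j$ is $O(\min\{1,(2^j\delta)^m\})$. Each functional is nonzero on $O(1)$ wavelets of that level. Each such wavelet is seen by $O(1+M2^{-j(d-c)})$ functionals.

Let $\nu'=\min\{\nu,3/2\}$, with $\nu'=3/2$ for the Gaussian kernel, so that $\|f\|_{\nu',2}\lesssim\|f\|$. The triangle inequality over the levels, followed by the Cauchy–Schwarz inequality, gives

$$\sum_{g,\zeta}\lambda_{g,\zeta}(f)^2\lesssim A\|f\|^2,\qquad A=\sum_{j\ge0}\min\{1,(2^j\delta)^{2m}\}\,\big(1+M2^{-j(d-c)}\big)\,4^{-j\nu'} .$$

Together with (4), this shows that

$$z^*\gtrsim NM\min\{\delta^{-4},\,1/A\}. \tag{5}$$

*Parameters for (i).* Put $D=\min\{d-c,\,2m-2\nu\}$ and $q=\lfloor\delta^{-D/(d-c)}\rfloor$, so that $M\asymp\delta^{-D}$. The terms of $A$ with $2^j\delta>1$ sum to $O(\delta^{2\nu})$. Each remaining term is at most

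$$\delta^{2\nu}(2^j\delta)^{2m-2\nu}+\delta^{2m-D}\,2^{j(2m-2\nu-d+c)} .$$

Both summands are monotone in $j$, and both are at most $\delta^{2\nu}$ at $2^j=1$ and at $2^j=1/\delta$. Hence $A\lesssim\delta^{2\nu}\log(1/\delta)$. By (2) and (5), the ratio between the NO and YES values is at least a constant times

$$M\delta^{2-2\nu}/\log(1/\delta)\asymp M^{\theta(D)}/\log M .$$

If $1/\delta$ is a sufficiently large fixed power of $N$, this exceeds $n^{\theta(D)-\varepsilon}$. The types $(1,2,2)$ and $(2,2,d+1)$ give the stated value of $D$ for $r\ge3$. The type $(2,3,2)$ gives it for $r=2$.

*Parameters for (ii).* Use type $(1,2,2)$ and $q=1/\delta=N$. The terms of $A$ with $2^j\delta\le1$ are now $O(\delta(2^j\delta)^2)$, so $A\lesssim\delta$. By (3) and (5), the ratio is $\Omega(\log N)=\Omega(\log n)$.

*Parameters for (iii).* Use type $(1,2,2)$ or $(2,3,2)$ with $q=1$, so that $n\asymp N$. Since $\nu'<2$, we have $A\lesssim\delta^{2\nu'}$. The ratio is $\Omega(\log(1/\delta))$ for $\nu=1$. In the other cases it is $\Omega(\delta^{2-2\nu'}/N)$, with $\nu'>1$. It suffices to take $\log_2(1/\delta)=N^{\lceil\kappa\rceil+1}$.

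In every case the data have polynomial bit length and are constructed in polynomial time. □

The next statement covers the kernels that Theorem 2.1 leaves out.

**Proposition 2.2.** *For every Matérn kernel and every $d$, it is $\mathcal{NP}$-hard to approximate $z^*$ within $r-1-\varepsilon$ for $r\ge3$. Under the Unique Games Conjecture, the same holds for the factor $r-\varepsilon$ and $r\ge2$.*

**Proof.** These bounds hold for vertex cover in $r$-uniform hypergraphs [4,10]. Given a hypergraph with $v$ vertices and a small $\eta>0$, take one location per vertex and $q=\lceil v/\eta\rceil$ negative instances. Place them so far apart that the kernel matrix of the locations is within $\eta$ of the identity in operator norm. Each edge gives a bag of copies of its vertices, and $C=1/\eta$.

The locations used by a selection form a vertex cover, and every vertex cover contains such a set. If a selection uses $k$ locations, its value is within a factor $1+O(\eta)$ of

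$$\min_{|b|\le1}\tfrac12\big(k(1-b)^2+q(1+b)^2\big)=\frac{2kq}{k+q},$$

and hence of $2k$. □

## 3. Approximation algorithms for MIL

We first describe a relaxation that has no parameter $M$, and then round it. Neither step depends on the choice of kernel, which enters only in the analysis.

### 3.1. Bounding scheme

Let $\mathbf K$ be the kernel matrix and $Q=(\mathbf K+I/C)^{-1}$. For $v\in\mathbb R^n$, the usual ridge regression identity states that

$$v^TQv=\min\Big\{\|f\|^2+C\sum_ie_i^2:\ f(\mathbf x_i)+e_i=v_i\ \text{for all }i\Big\}. \tag{6}$$

Thus (1) minimizes $\frac12(t-b\mathbf 1)^TQ(t-b\mathbf 1)$, subject to $t_l\le-1$ for $l\in I^-$ and $\max_{i\in I_j}t_i\ge1$ for $j\in J^+$.

We multiply these constraints by the indicators $u_i$ of the witnesses, and replace the scalars $t_i$, $b$, $u_i$ by vectors in a Euclidean space:

$$z_{LB}=\inf\ \frac12\sum_{i,l}Q_{il}\,\langle t_i-b,\ t_l-b\rangle \tag{7a}$$

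$$\text{s.t.}\quad\langle t_i,u_i\rangle\ge|u_i|^2,\quad i\in I^+, \tag{7b}$$

$$\langle t_l,u_i\rangle\le-|u_i|^2,\quad i\in I^+,\ l\in I^-, \tag{7c}$$

$$\sum_{i\in I_j}|u_i|^2=1,\quad j\in J^+. \tag{7d}$$

This is a semidefinite program in the Gram matrix of the vectors. Taking $u_i=1$ for one witness per bag and $u_i=0$ otherwise shows that $z_{LB}\le z^*$.

The eigenvalues of $Q^{-1}$ lie between $1/C$ and $n+1/C$, so polynomially many bits of each kernel value suffice. After adding a trace bound that is valid for an optimal solution of (1), the program can be solved to exponentially small error in polynomial time. These errors change the ratios below by an arbitrarily small relative amount, and we suppress them.

### 3.2. Selection scheme

The algorithm solves (7), selects from each bag an index $i_j$ with the largest $|u_i|$, and trains an ordinary soft margin classifier on the selection $S=\{i_j:j\in J^+\}$.

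The analysis needs to interpolate a convex function of a vector-valued classifier. For $F=(F_1,\dots,F_k)\in\mathcal H^k$, write $\|F\|^2=\sum_a\|F_a\|^2$.

**Lemma 3.1.** *Let $0<\nu<1$, and let $2\le p<\infty$ satisfy $(d-1)/p<1-\nu$. Let $T:\mathbb R^k\to\mathbb R$ be convex and 1-Lipschitz with $T(0)=0$. For every $F\in\mathcal H^k$ and all $\mathbf x_1,\dots,\mathbf x_n$, there is $g\in\mathcal H$ with $g(\mathbf x_i)=T(F(\mathbf x_i))$ for all $i$ and*

$$\|g\|^2\lesssim n^{1-2/p}\,\|F\|^2 .$$

*The constant depends only on $d$, $\nu$ and $p$.*

**Proof.** Put $u=T\circ F$ and $\sigma=\nu+d/p$. The hypothesis says that $\sigma<1+1/p$. We first show that $\|u\|_{\nu,p}\lesssim\|F\|$.

Fix $h$, and let $w=|\Delta_h^2F|$. Convexity and the Lipschitz property give

$$u(\mathbf x+h)+u(\mathbf x-h)\ge2T\big(F(\mathbf x)+\tfrac12\Delta_h^2F(\mathbf x)\big)\ge2u(\mathbf x)-w(\mathbf x).$$

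Hence $v=\Delta_h^2u+w$ is nonnegative. For every integer $L\ge2$, telescoping gives

$$\sum_{|i|<L}(L-|i|)\,v(\mathbf x+ih)=\Delta_{Lh}^2u(\mathbf x)+\sum_{|i|<L}(L-|i|)\,w(\mathbf x+ih). \tag{8}$$

The terms on the left are nonnegative, so the $p$-th power of their sum is at least the sum of their $p$-th powers. Also $\sum_{|i|<L}(L-|i|)^p\ge L^{p+1}/(p+1)$. The left side of (8) therefore has $L^p$ norm at least $\frac12L^{1+1/p}\|v\|_{L^p}$. The weights on the right sum to $L^2$. It follows that

$$\|\Delta_h^2u\|_{L^p}\le2L^{-1-1/p}\,\|\Delta_{Lh}^2u\|_{L^p}+(2L+1)\,\|w\|_{L^p}. \tag{9}$$

Since $p\ge2$, Minkowski's inequality gives $\|w\|_{L^p}^2\le\sum_a\|\Delta_h^2F_a\|_{L^p}^2$. Since $|u|\le|F|$, it also gives $\|u\|_{L^p}^2\le\sum_a\|F_a\|_{L^p}^2$.

Let $[u]_t$ be the seminorm of (W2) with the integral restricted to $|h|>t$. It is finite for $t>0$. Integrating (9) and rescaling $h$, we obtain

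$$[u]_t\le2L^{\sigma-1-1/p}\,[u]_{Lt}+(2L+1)\Big(\sum_a[F_a]^2\Big)^{1/2}.$$

Choose $L$ so that the first coefficient is at most $1/2$. As $[u]_{Lt}\le[u]_t$, that term can be moved to the left. Letting $t\to0$, and using (W2), the inequality $\|\cdot\|_{\nu,p}\le\|\cdot\|_{\nu,2}$ and (W1), we find

$$\|u\|_{\nu,p}^2\lesssim\sum_a\|F_a\|_{\nu,p}^2\lesssim\|F\|^2 .$$

The coefficients of $u$ at level $j$ are $O(2^{-j\nu})$, so its wavelet series converges uniformly to the continuous function $u$. Obtain $g$ by deleting all wavelets that vanish at every $\mathbf x_i$. Then $g(\mathbf x_i)=u(\mathbf x_i)$, and $O(n)$ wavelets remain at each level. Hölder's inequality gives

$$\|a_j(g)\|_{\ell_2}^2\lesssim n^{1-2/p}\,\|a_j(u)\|_{\ell_p}^2 .$$

Multiplying by $4^{j\nu}$ and summing over $j$ completes the proof. □

**Theorem 3.2.** *Consider a Matérn kernel with $0<\nu<1$, and fix $\varepsilon>0$. For all $C$ and $r$, the selection obtained from any feasible solution of (7) of value $z$ satisfies*

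$$z(S)\lesssim r\,n^{\theta(d-1)+\varepsilon}\,z .$$

*If $2\nu+d<3$, then $z(S)\lesssim rz$. For the Laplacian kernel on the line, $z(S)\le rz$.*

**Proof.** By (7d), $|u_{i_j}|^2\ge1/r$ for every $j$. Hence

$$G(t)=\max_{j\in J^+}\frac{\langle t,u_{i_j}\rangle}{|u_{i_j}|^2}$$

is convex and $\sqrt r$-Lipschitz. By (7b) and (7c), $G(t_i)\ge1$ for $i\in S$ and $G(t_l)\le-1$ for $l\in I^-$.

Apply (6) to each coordinate. This gives a vector-valued function $F$ and vectors $e_i$ such that

$$t_i-b=F(\mathbf x_i)+e_i,\qquad\|F\|^2+C\sum_i|e_i|^2=2z .$$

Let $T(v)=(G(b+v)-G(b))/\sqrt r$, and let $g$ be given by Lemma 3.1. Then

$$\big|\sqrt r\,g(\mathbf x_i)+G(b)-G(t_i)\big|\le\sqrt r\,|e_i|\qquad\text{for all }i .$$

The classifier $\sqrt r\,g$, with bias $G(b)$ and slacks $\sqrt r\,|e_i|$, is therefore feasible for $S$. Consequently,

$$z(S)\le\frac r2\Big(\|g\|^2+C\sum_i|e_i|^2\Big)\lesssim r\,n^{1-2/p}\,z .$$

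If $2\nu+d<3$, we may take $p=2$. Otherwise $d\ge2$, and we take $1/p$ slightly below $(1-\nu)/(d-1)$.

For the Laplacian kernel on the line, $\|f\|^2=\frac12\int(f^2+f'^2)$. Here we take $g=T\circ F$ itself. It satisfies $|g|\le|F|$ and $|g'|\le|F'|$, so $\|g\|\le\|F\|$. □

Theorem 3.2 bounds both the ratio of the algorithm and the gap $z^*/z_{LB}$ of the relaxation.

### 3.3. Bags of size two on the line

Theorem 2.1(iii) excludes the case $r=2$, $d=1$. This exception cannot be removed in general.

**Theorem 3.3.** *For $d=1$, $r=2$ and a Matérn kernel with $1<\nu<2$, there is a polynomial time algorithm with ratio $O(n^2)$.*

**Proof.** Compute $z(\{i,i'\})$ for all $i,i'\in I^+$, allowing $i=i'$. For a threshold $Z$, deciding whether some selection has all its pairs of value at most $Z$ is a 2SAT problem. Find the least such $Z$ and a corresponding selection $S$. Then $Z\le z^*$, and we show that $z(S)\lesssim n^2Z$.

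If $Z\ge C/8$, the zero classifier has value at most $Cn/2\le4nZ$. Otherwise, each pair in $S$ has a classifier with $\|f\|^2\le2Z$ such that $f+b\ge1/2$ on the pair and $f+b\le-1/2$ on all negative instances. In particular, $Z\gtrsim1$, and no selected instance coincides with a negative one. By the Sobolev embedding, $f'$ is bounded and Hölder continuous of order $\nu-1$, with both constants $O(\sqrt Z)$.

Sort the selected and negative locations. Call the interval between two adjacent locations of opposite labels a *transition*. Let the transitions have lengths $h_a$ and midpoints $m_1<m_2<\cdots$. The mean value theorem gives $1/h_a\lesssim\sqrt Z$.

Two consecutive transitions have at most two positive endpoints. The derivative of the classifier for these endpoints takes values of opposite signs and of sizes at least $1/h_a$ and $1/h_{a+1}$. It does so at two points within distance $2(m_{a+1}-m_a)$. Hence

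$$1/h_a+1/h_{a+1}\lesssim\sqrt Z\,(m_{a+1}-m_a)^{\nu-1}.$$

Let $\rho_a$ be the minimum of $1$ and the distances from $m_a$ to the other midpoints. We have shown that

$$h_a^{-1}\rho_a^{1-\nu}\lesssim\sqrt Z. \tag{10}$$

Take a smooth $\chi\ge0$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. For each transition, form

$$\pm\frac2{h_a}(x-m_a)\,\chi\big((x-m_a)/\rho_a\big),$$

with the sign matching the labels. By scaling and (10), its norm is $O(\sqrt Z)$. It has absolute value at least $1$ at every location within $\rho_a/2$ of $m_a$.

For each remaining location $x_i$, let $\tau$ be the minimum of $1$ and its distance to the nearest midpoint $m_a$. Form $\pm\chi((x-x_i)/\tau)$, with the sign of its label. Either $\tau=1$ or $\tau\ge\max\{h_a,\rho_a\}/2$. In both cases the norm is $O(\tau^{-\nu})=O(\sqrt Z)$.

Labels are constant between consecutive midpoints, so none of these functions has the wrong sign at any location. There are at most $2n$ of them. Their sum is feasible for $S$ without slack and has squared norm $O(n^2Z)$. □

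## 4. Approximability thresholds

Theorems 2.1 and 3.2 combine as follows.

**Corollary 4.1.** *Fix $d$, $r\ge3$ and a Matérn kernel, and assume $\mathcal P\ne\mathcal{NP}$. The following hold for polynomial time algorithms for (1).*

*(i) A constant ratio is possible if and only if $2\nu+d<3$.*

*(ii) A ratio polynomial in $n$ is possible if and only if $\nu<1$.*

*(iii) If $\nu<1$ and $2\nu+d\le5$, the infimum of the exponents $a$ for which the ratio $O(n^a)$ is possible equals $\theta(d-1)$.*

**Proof.** Theorem 3.2 gives all the algorithms, and Theorem 2.1(iii) covers $\nu\ge1$. Let $\nu<1$. If $2\nu+d=3$, then $d=2$ and $\nu=1/2$, so Theorem 2.1(ii) applies. If $2\nu+d>3$, then $\min\{d-1,4-2\nu\}>2-2\nu$, so Theorem 2.1(i) gives a positive exponent. If $2\nu+d\le5$, the value of $D$ in Theorem 2.1(i) is $d-1$. □

Part (iii) covers every $\nu<1$ in dimensions up to three. Table 1 lists the results for the most common kernels.

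**Table 1.** Approximation ratios for fixed $r\ge3$, with $C$ part of the input.

| Kernel | $d$ | Achievable | $\mathcal{NP}$-hard |
|---|---|---|---|
| Laplacian | $1$ | $r+\varepsilon$ | $r-1-\varepsilon$ |
| Laplacian | $2$ | $O(n^{\varepsilon})$ | $c_0\log n$ |
| Laplacian | $3$ | $O(n^{1/2+\varepsilon})$ | $n^{1/2-\varepsilon}$ |
| Laplacian | $4$ | $O(n^{2/3+\varepsilon})$ | $n^{2/3-\varepsilon}$ |
| Laplacian | $\ge5$ | $O(n^{(d-2)/(d-1)+\varepsilon})$ | $n^{(d-3)/(d-2)-\varepsilon}$ |
| Matérn with $\nu>1$, Gaussian | any | – | $2^{n^\kappa}$ for every $\kappa$ |

In the first row, the factor $r$ is optimal under the Unique Games Conjecture. For $r=2$, a recent preprint [16] establishes $\mathcal{NP}$-hardness of vertex cover below the factor two. With that result, the proof of Proposition 2.2 needs no conjecture in this case.

## 5. Concluding remarks

The choice of kernel changes the approximability of multiple instance margin maximization from a constant factor to no polynomial factor at all. For Matérn kernels with $\nu<1$, one semidefinite program gives lower bounds of guaranteed quality without a parameter $M$. For fixed $r\ge3$ and $2\nu+d\le5$, no polynomial time bounding scheme has a smaller exponent unless $\mathcal P=\mathcal{NP}$.

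We have not determined the exponent when $\nu<1$ and $2\nu+d>5$. There, for $r\ge3$, it lies between $\theta(\max\{d-2,4-2\nu\})$ and $\theta(d-1)$. Lemma 3.1 interpolates exact values although only inequalities are needed, which may be the source of this gap. Our bounds for bags of size two also do not match in general.

The reductions in Theorem 2.1 use a penalty that grows with the input, and the thresholds for a fixed penalty remain open. We have not tested (7) numerically. Its use inside the branch and bound algorithm of [11] would be a natural next study.
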